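# What a sub-sampled Hessian is worth: optimal rates on strongly convex trust regions and on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampled trust-region algorithms combine passes over a finite sum with a fixed number $s$ of sampled Hessians per iteration. We determine the best dimension-free convergence rate of any such algorithm on a trust region where the objective is strongly convex with condition number $\kappa$. Up to a constant factor, the optimal error after $T$ iterations is $(1+\rho)^{-\Theta(T)}$. Here $\rho^2=\sqrt s/\kappa$ for components with bounded Hessians, and $\rho^2=s/\kappa$ for convex components. The lower bound holds for quadratics, against all randomized algorithms, even if every sampled Hessian is stored and reused. A first-order method attains it. Thus, in this setting, sub-sampled Hessians have no dimension-free advantage over variance reduction.

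For convex quadratic components in dimension $d\ge(23T)^8$, the optimal rate is obtained by replacing $s$ with $s\max\{1,T/\log d\}$. We also prove a nearly tight bound for indefinite quadratic components in polynomial dimension. Finally, on the sphere, no algorithm reaches second-order optimality with numbers of passes and samples that are both independent of the dimension.

## 1 Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathcal M}\ f(x)=\frac1n\sum_{i=1}^n f_i(x) \tag{1}$$

on a Riemannian manifold $\mathcal M$. When $n$ is large, Hessians dominate the cost of the Riemannian trust-region algorithm [2]. Kasai and Mishra [1] replace the Hessian by an average over a random sample of *fixed size*. Their variant with exact gradients performs well against variance-reduced gradient methods, particularly on ill-conditioned problems. Their sample bound, derived from a vector Bernstein inequality as in [3], does not involve the dimension. This raises two questions. How much can a fixed number of sampled Hessians reduce the cost of ill-conditioning? Can the gain be independent of the dimension?

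Most analyses of sub-sampled Newton methods use matrix concentration and therefore contain a factor $\log d$ [4, 5]. This includes statistical preconditioning [6] and Hessian averaging, which converges superlinearly with a fixed batch size [7]. The factor is usually treated as negligible. Accelerated variance-reduced methods have no such factor [8, 9, 10].

Existing lower bounds leave the comparison open. Those of [11, 12] concern gradient or proximal oracles. The closest work is by Arjevani and Shamir. In [13], they show that second-order information does not improve finite-sum complexity on quadratics, under structural restrictions on how the algorithm uses its Hessians. In [14], they treat Hessians that are similar in a worst-case sense, again for a structured class of algorithms. Recent gradient–Hessian trade-offs [15, 16] and second-order finite-sum bounds [17] are driven by the variation of the Hessian from point to point. Here the Hessian of the hard instances is constant, and the difficulty comes entirely from sampling.

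We give the optimal dimension-free rate, with no restriction on computation or memory, and show that dimension-freeness has a polynomial price. Table 1 summarizes the consequences for quadratics. A sampled Hessian can be reused in every later iteration, but this improves the worst-case rate only when the dimension is bounded.

| Components | Dimension unrestricted | Dimension $d=\kappa^{C}$ |
|---|---|---|
| bounded Hessians, $s\le\kappa^2$ | $(\kappa^2/s)^{1/4}$ | $(\kappa^2/s)^{1/5}$ |
| convex, $s\le\kappa$ | $(\kappa/s)^{1/2}$ | $(\kappa/s)^{1/3}$ |

*Table 1: Optimal number of iterations for strongly convex quadratic finite sums, with $s$ samples per iteration and relative accuracy $\kappa^{-4}$. All entries are tight up to powers of $\log\kappa$. Here $C$ is a large absolute constant and $n$ is unrestricted.*

The lower bounds use two known tools: Chebyshev extrapolation [18], and the reduction of adaptive algorithms to block Krylov methods [19, 20]. The new ingredient is a family of commuting components whose sampled members do not separate the eigenspaces of their mean. Together with a likelihood-ratio estimate, this shows that exponentially rare sampling errors limit every algorithm.

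Section 2 defines the model. Section 3 gives the dimension-free rate and Section 4 treats bounded dimension. Section 5 concerns second-order optimality on the sphere and shows that the dimension-free guarantee of [1] needs a correction. All proofs are in Appendix A.

## 2 Preliminaries and assumptions

### 2.1 The problem in a trust region

Fix $\bar x\in\mathcal M$ and a retraction $R$, and identify $T_{\bar x}\mathcal M$ with $\mathbb R^d$. Let $\mathcal B$ be the closed ball of radius $\Delta\in(0,\infty]$ about the origin. Sections 3 and 4 study

$$\min_{x\in\mathcal B}\ F(x)=\frac1n\sum_{i=1}^n\phi_i(x), \tag{2}$$

where $\phi_i$ is the pullback $f_i\circ R_{\bar x}$ or its quadratic model. Problem (2) covers Newton systems, strongly convex trust-region sub-problems, and the local phase near a nondegenerate minimizer. We write $x^*$ for the minimizer and $e(x)=F(x)-F(x^*)$.

Conversely, suppose that $R_{\bar x}$ is a diffeomorphism on $2\mathcal B$. Multiplying each $\phi_i$ by a fixed cutoff and composing with $R_{\bar x}^{-1}$ turns (2) into an instance of (1). Our lower bounds therefore also apply to algorithms that change their base point.

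### 2.2 Assumptions and oracle

**Assumption 1** (Curvature). *The functions $\phi_i:\mathbb R^d\to\mathbb R$ are twice continuously differentiable, $\nabla^2F\succeq\mu I$, and $\kappa=K/\mu\ge4$. One of the following holds for all $i$.*

- *General case: $-KI\preceq\nabla^2\phi_i\preceq KI$. We then set $\gamma=1/2$.*
- *Convex case: $0\preceq\nabla^2\phi_i\preceq KI$. We then set $\gamma=1$.*

The general case corresponds to the bound on component Hessians in [1]. In that case our algorithm uses the assumption only on $\mathcal B$. We write

$$\rho(s)=\sqrt{s^\gamma/\kappa}.$$

**Definition 2.1** (Passes and samples). *A pass returns either $F(x)$ and $\nabla F(x)$, or one product $\nabla^2F(x)v$. A sample returns the entire function $\phi_i$ for a chosen index $i$. A $(T,m)$-algorithm is any randomized procedure that receives $K$, $\mu$ and $\nabla F(0)$, uses at most $T$ passes and $m$ samples in any adaptive order, and outputs a point of $\mathcal B$.*

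Running $T$ iterations with sample size $s$ corresponds to $m=sT$. All computation with sampled Hessians is free, including averaging and factorization.

Let $\mathcal E(T,s)$ be the infimum of all $\epsilon$ for which some $(T,sT)$-algorithm achieves $e(x)\le\epsilon\,e(0)$ with probability at least $1/2$ on every instance, for all $n$ and $d$. Define $\mathcal E_d(T,s)$ in the same way for quadratic components in a fixed dimension $d$, with $\Delta=\infty$. The letters $c,C$ denote positive absolute constants.

## 3 The optimal dimension-free rate

Algorithm 1 is an accelerated variance-reduced method in the style of [8, 9, 10]. It uses only two gradients of each sampled component. It works in one tangent space and needs no vector transport. We do not claim its rate as new, but we prove it for every batch size. Its parameters are

$$(\beta,\theta)=\begin{cases}(2K\sqrt s,\ 0)&\text{in the general case},\\ \big(3K\max\{1,\rho(s)\},\ K/(\beta-K)\big)&\text{in the convex case},\end{cases}$$

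together with $\alpha=\beta/s$ and $k_0=(1+\theta)/(1-\theta)$.

---

**Algorithm 1** One cycle of the variance-reduced solver

**Require:** $x\in\mathcal B$, cycle length $N$, batch size $s$.

1. Set $z=x$. For $k=1,\dots,N$, perform steps 2–4.
2. Set $\tau=2/(k+k_0)$ and $u_0=z$, and write $w_t=(1-\tau)x+\tau u_t$. Set $a=w_0$ in the general case and $a=x$ in the convex case. Compute $\nabla F(a)$.
3. For $t=0,\dots,s-1$, draw $i$ uniformly and set
$$g_t=\nabla\phi_i(w_t)-\nabla\phi_i(a)+\nabla F(a),$$
$$u_{t+1}=\arg\min_{u\in\mathcal B}\ \langle g_t,u\rangle+\tfrac{\tau\beta}2\|u-u_t\|^2+\tfrac{\tau\alpha}2\|u-z\|^2.$$
4. Replace $x$ by $\frac1s\sum_{t=1}^s w_t$ and $z$ by $\frac12u_s+\frac1{2s}\sum_{t=1}^su_t$.
5. Output $x$.

---

Our main result is that no use of sampled Hessians does better.

**Theorem 3.1** (Optimal dimension-free rate). *In either case of Assumption 1, for all integers $T,s\ge1$ and every radius $\Delta$,*

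$$\tfrac1{32}\,(1+\rho(s))^{-48T}\ \le\ \mathcal E(T,s)\ \le\ 6\,(1+\rho(s))^{-T/48}.$$

*The lower bound holds for quadratic components. The upper bound is attained by repeating Algorithm 1.*

For $\epsilon\le10^{-3}$, the optimal number of iterations is therefore of order $1+\log(1/\epsilon)/\log(1+\rho(s))$. A dimension-free rate that does not deteriorate with $\kappa$ requires $s\gtrsim\kappa^2$ in the general case and $s\gtrsim\kappa$ in the convex case. No fixed sample size gives a superlinear rate uniformly in the dimension.

## 4 Sub-sampled Hessians in bounded dimension

Define the effective sample size

$$s_d=s\max\{1,\ T/\log d\}.$$

**Theorem 4.1** (The value of reuse). *For quadratic components and $d\ge2$, in either case of Assumption 1,*

$$\mathcal E_d(T,s)\le C(1+\rho(s_d))^{-cT}.$$

*In the convex case, if $d\ge(23T)^8$, then also*

$$\mathcal E_d(T,s)\ge c(1+\rho(s_d))^{-CT}.$$

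The upper bound follows from Theorem 3.1 and standard preconditioning [5, 6]. By the lower bound, one convex Hessian sample is worth $\max\{1,T/\log d\}$ gradient samples, up to constants. In particular, in high dimension, Hessian averaging needs order $\log d$ iterations before it can improve the worst-case rate.

For indefinite components, the upper bound is also nearly optimal in polynomial dimension.

**Theorem 4.2** (General components in polynomial dimension). *Let $\kappa\ge C$, $1\le m\le\kappa^2/512$, $\epsilon\le\kappa^{-4}$ and $d\ge\epsilon^{-C}$. Suppose a $(T,m)$-algorithm achieves $e(x)\le\epsilon\,e(0)$ with probability at least $1/2$ on every quadratic instance of the general case with dimension $d$, $n=2m$ and $\Delta=\infty$. Then*

$$T\ge\tfrac1{128}\,(\kappa^2/m)^{1/4}\log(1/\epsilon).$$

This matches the preconditioned method up to a factor $O((\log d)^{1/4})$.

## 5 Second-order optimality on the sphere

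We now drop convexity and consider

$$\min_{\|x\|=1}\ f(x)=x^\top Ax,\qquad A=\frac1n\sum_{i=1}^n A_i,\qquad 0\preceq A_i\preceq I,\qquad\lambda_{\min}(A)=0. \tag{3}$$

A pass returns a product $Av$, and a sample returns a matrix $A_i$. For a unit tangent vector $v$ at $x$,

$$\langle v,\mathrm{Hess}f(x)[v]\rangle=2\big(v^\top Av-f(x)\big). \tag{4}$$

**Theorem 5.1** (The cost of the Hessian condition). *Let $d\ge C$, $d^{-1/4}\le\epsilon_H\le1/16$ and $m\ge1$, and put*

$$T_*=\log d\cdot\sqrt{\frac{\min\{1,(\log d)/m\}}{\epsilon_H}}.$$

*Consider the task of finding $x$ with $\mathrm{Hess}f(x)\succeq-\epsilon_H\mathrm{Id}$ in problem (3).*

1. *If $m\le(\log d)/(16\epsilon_H)$ and $T\le T_*/256$, every algorithm with $T$ passes and $m$ samples succeeds with probability at most $1/10$ on some instance.*
2. *With $m$ samples, $CT_*$ passes suffice for success probability $1/2$. If $m\ge72\log(8d)/\epsilon_H$, no pass is needed.*

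For problem (3), the gradient bound, the Hessian bound, the third-order constant of the pullbacks and the initial gap are all bounded independently of $d$. Read together, Theorems 3.1 and 4.1 of [1] would therefore give second-order optimality with dimension-free numbers of passes and samples. Part 1 rules this out for every algorithm.

The proof of [1, Theorem 4.1] applies concentration to a direction that is independent of the sample, whereas the trust-region step is computed from that sample. Matrix concentration, as in [4], repairs this step at the price of a factor $\log d$. Theorem 5.1 shows that a logarithmic dependence on $d$ cannot be avoided.

## 6 Conclusion

On strongly convex trust regions, sub-sampled Hessians and variance-reduced gradients have the same optimal dimension-free rate. For quadratics in polynomial dimension, sub-sampled Hessians are polynomially better. Second-order optimality admits no dimension-free guarantee at all.

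The hard instances have components of high rank, so we make no claim about rank-one components such as those of ordinary PCA. Except in Theorem 4.2, $n$ is taken large. We have not determined the exact dependence on $d$ for indefinite components, or the optimal rate for general nonconvex objectives.

## References

[1] H. Kasai and B. Mishra. Inexact trust-region algorithms on Riemannian manifolds. NeurIPS, 2018.

[2] P.-A. Absil, R. Mahony and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[3] J. M. Kohler and A. Lucchi. Sub-sampled cubic regularization for non-convex optimization. ICML, 2017.

[4] P. Xu, F. Roosta and M. W. Mahoney. Newton-type methods for non-convex optimization under inexact Hessian information. arXiv:1708.07164.

[5] F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. *Math. Program.*, 2019.

[6] Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.

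[7] S. Na, M. Dereziński and M. W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. *Math. Program.*, 2023.

[8] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[9] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.

[10] G. Lan, Z. Li and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS, 2019.

[11] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[12] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

[13] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017.

[14] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

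[15] D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.

[16] W. Wu et al. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208.

[17] X. Zhang, L. Chen, Z. Li and J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040.

[18] A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[19] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[20] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

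[23] F. Götze and A. Tikhomirov. Rate of convergence to the semi-circular law. *Probab. Theory Related Fields*, 2003.

[24] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

## A Proofs of Theorems

### A.1 Two reductions and an extrapolation bound

Every lower bound uses a random instance, so we may fix the randomness of the algorithm.

In each construction, the components are exchangeable given $F$. Given $F$ and the samples revealed so far, the unrevealed components remain exchangeable. By induction, the revealed sequence has the same joint law with $F$ as $(\phi_1,\dots,\phi_m)$. **We therefore assume that the algorithm receives components $1,\dots,m$ at the start.**

For $F(x)=\frac12x^\top Ax-b^\top x$, the vector $b$ is known and a pass can be simulated by one product with $A$. The following lemma is a version of the reduction in [20].

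**Lemma A.1** (Hidden basis). *Fix a symmetric matrix $\Lambda$ and a vector $b$, and let $O$ be Haar orthogonal. Suppose a deterministic algorithm receives $Ob$, computes $T$ adaptive products with $O\Lambda O^\top$, and outputs $x$. On an enlarged probability space there are independent standard Gaussian vectors $g_1,\dots,g_{T+1}$ and random polynomials $p,p_1,\dots,p_{T+1}$ of degree at most $T$ such that*

$$O^\top x=p(\Lambda)b+\sum_{t=1}^{T+1}p_t(\Lambda)g_t.$$

*Proof.* Let $x_1,\dots,x_T$ be the queries and put $x_{T+1}=x$. Let $V_t$ be the span of $Ob$ and of the first $t-1$ queries and answers. Condition on these vectors and on their preimages under $O$. Each step has revealed the image or preimage of a vector that was already determined. Hence $O$ is conditionally uniform among the orthogonal maps consistent with these data.

Suppose $x_t$ has a nonzero component orthogonal to $V_t$. The direction of its preimage is then uniform in $(O^\top V_t)^\perp$. Multiply this direction by an independent chi variable of the matching dimension, and add an independent standard Gaussian vector in $O^\top V_t$. The result $g_t$ is standard Gaussian and independent of the past. If $x_t\in V_t$, let $g_t$ be a fresh Gaussian vector.

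In both cases $O^\top x_t\in O^\top V_t+\mathbb Rg_t$. The preimage of the answer is $\Lambda O^\top x_t$, so each product raises all degrees by at most one. ∎

**Lemma A.2** (Extrapolation). *Let $\mu,h>0$ and $\lambda_k=\mu+h\sin^2(k\pi/2Q)$ for $k=0,\dots,Q$. The Lagrange basis polynomials $L_k$ of these nodes satisfy*

$$\sum_k|L_k(0)|\le\big(1+2\sqrt{\mu/h}\big)^{2Q}.$$

*Proof.* The signs of $L_k(0)$ alternate. The Chebyshev polynomial $\mathcal T_Q$, rescaled to $[\mu,\mu+h]$, takes the alternating values $\pm1$ at the nodes. Thus the sum equals $\mathcal T_Q(1+2t)$ with $t=\mu/h$. This is at most $(\sqrt t+\sqrt{1+t})^{2Q}\le(1+2\sqrt t)^{2Q}$. ∎

### A.2 The main lower bound

**Lemma A.3.** *Let $1\le\ell\le T\le m$ be integers and put $\rho=\rho(m/\ell)$. In either case of Assumption 1, there is a random quadratic instance on which every $(T,m)$-algorithm satisfies*

$$e(x)\ge\tfrac1{32}(1+\rho)^{-48T}e(0)$$

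*with probability at least $0.8$. In the convex case, any dimension $d\ge(23T)^4e^\ell$ can be used.*

*Proof.* **Step 1: eigenvalues and likelihood ratios.** Put $h=\frac K4(\ell/m)^\gamma$ and $Q=T+1+\ell\le3T$. Take the nodes of Lemma A.2 and write $\lambda_k=\mu+u_k$. Then $\lambda_k\le K/2$ and $\mu/h=4\rho^2$.

Let $a=-K$ in the general case and $a=\mu$ in the convex case. Put $\pi_k=(\lambda_k-a)/(K-a)$. Let $P_k$ be the law of $m$ independent Bernoulli$(\pi_k)$ variables, and let $\Xi\subset\{0,1\}^m$ be the support of $P_0$. In the convex case $\Xi=\{0\}$. Define

$$\Gamma_k^2=\sum_{\xi\in\Xi}\frac{P_0(\xi)^2}{P_k(\xi)}.$$

In the convex case, $\pi_k\le2u_k/K\le1/2$, and so

$$\Gamma_k^2=(1-\pi_k)^{-m}\le e^{4mu_k/K}=e^{\ell u_k/h}. \tag{5}$$

In the general case,

$$\Gamma_k^2=\Big(1+\frac{u_k^2}{K^2-\lambda_k^2}\Big)^m\le\exp\Big(\frac{4mhu_k}{3K^2}\Big)\le e^{\ell u_k/h}.$$

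**Step 2: a certificate.** Put $c_k=L_k(0)\big(1-\frac{\lambda_k}{\mu+h}\big)^\ell$. For a polynomial $r$ of degree at most $T+1$, interpolate $r(\lambda)\big(1-\frac\lambda{\mu+h}\big)^\ell$ at the nodes and evaluate at zero. This gives

$$r(0)=\sum_kc_k\,r(\lambda_k). \tag{6}$$

We have $|c_k|\le|L_k(0)|e^{-\ell u_k/h}$, so the damping factor cancels the likelihood ratio. By Lemma A.2,

$$S:=\sum_k|c_k|\Gamma_k\le(1+4\rho)^{2Q}\le(1+\rho)^{24T}.$$

Now move the nodes slightly within $[\mu,\mu+h]$ so that every $\pi_k$ is rational, keeping $\lambda_0=\mu$ in the convex case. With all quantities recomputed, (5) and (6) remain true. By continuity we may assume $S\le2(1+\rho)^{24T}$.

Let $\omega_k=|c_k|\Gamma_k/S$. Take any polynomials $r_\xi$ of degree at most $T+1$ with $r_\xi(0)=1$. Equation (6) and the Cauchy–Schwarz inequality give

$$1=\sum_kc_k\sum_{\xi\in\Xi}P_0(\xi)r_\xi(\lambda_k)\le S\sum_k\omega_k\Big(\sum_{\xi\in\Xi}P_k(\xi)r_\xi(\lambda_k)^2\Big)^{1/2}.$$

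Since $\sum_k\omega_k=1$, it follows that

$$\sum_k\omega_k\sum_{\xi\in\Xi}P_k(\xi)\,r_\xi(\lambda_k)^2\ge S^{-2}. \tag{7}$$

**Step 3: the instance.** Take $n$ large with every $n\pi_k$ an integer. For each level $k$, create $N$ blocks of $D$ coordinates. Give each block an independent, uniformly random subset $J\subset[n]$ of size $n\pi_k$. On that block, let the diagonal matrix $\Lambda_i$ equal $K$ if $i\in J$ and $a$ otherwise. Then $\Lambda=\frac1n\sum_i\Lambda_i$ equals $\lambda_k$ on level $k$.

Let $b$ be constant on each level, with squared norm $t\lambda_k\omega_k$ on level $k$. Choose $t>0$ so small that $\|\Lambda^{-1}b\|<\Delta$. Any further coordinates receive $\Lambda_i=K$ and $b=0$. With an independent Haar matrix $O$, set

$$\phi_i(x)=\tfrac12x^\top O\Lambda_iO^\top x-\langle Ob,x\rangle.$$

Assumption 1 holds, and $e(0)=t/2$.

Call $(\mathbf 1[i\in J])_{i\le m}$ the *pattern* of a block. For large $n$, a block of level $k$ has pattern $\xi\in\Xi$ with probability at least $P_k(\xi)/2$. Let $\nu_{k\xi}$ be the fraction of the blocks of level $k$ with this pattern. Chebyshev's inequality gives

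$$\Pr\big(\nu_{k\xi}<P_k(\xi)/4\big)\le\frac8{NP_k(\xi)}. \tag{8}$$

Choose $N$ so that these probabilities sum to at most $0.08$. Condition on subsets for which none of the events in (8) occurs.

**Step 4: what the algorithm can reach.** For $\xi\in\Xi$, let $H_\xi$ be the span of all blocks with pattern $\xi$. Each of $\Lambda_1,\dots,\Lambda_m$ is scalar on $H_\xi$.

In distribution, $O$ is a product $O'\bigoplus_\xi O_\xi$ of independent Haar matrices, where $O_\xi$ acts on $H_\xi$ and the second factor fixes the other coordinates. The sampled Hessians do not depend on the $O_\xi$. Fix $\xi$, and condition on $O'$ and on all the other rotations. The algorithm now interacts with $O_\xi$ exactly as in Lemma A.1. Let $p_\xi$ be the polynomial that multiplies $b$ in that lemma, and put $r_\xi(\lambda)=1-\lambda p_\xi(\lambda)$.

Let $H_{k\xi}$ be the part of $H_\xi$ at level $k$, and let $b_{k\xi}$ be the projection of $b$ onto it. Then $\dim H_{k\xi}\ge D$ and $\|b_{k\xi}\|^2=t\lambda_k\omega_k\nu_{k\xi}$. The projection of $O^\top(x-x^*)$ onto $H_{k\xi}$ lies in

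$$-\frac{r_\xi(\lambda_k)}{\lambda_k}\,b_{k\xi}+U_{k\xi},$$

where $U_{k\xi}$ is spanned by $T+1$ independent Gaussian vectors. By Markov's inequality,

$$\operatorname{dist}(b_{k\xi},U_{k\xi})^2\ge\tfrac12\|b_{k\xi}\|^2$$

except with probability $2(T+1)/D$. Take $D=20(T+1)(Q+1)|\Xi|$. With probability at least $0.9$, this inequality holds for all $k$ and $\xi$. Then (7) gives

$$\frac{e(x)}{e(0)}\ge\frac12\sum_{k,\xi}\omega_k\nu_{k\xi}\,r_\xi(\lambda_k)^2\ge\frac1{8S^2}\ge\tfrac1{32}(1+\rho)^{-48T}.$$

In the convex case $|\Xi|=1$, and $P_k(0)\ge e^{-\ell}$ by (5). Hence $N=\lceil100(Q+1)e^\ell\rceil$ suffices, and $(Q+1)ND\le(23T)^4e^\ell$. ∎

### A.3 Proof of Theorem 3.1

The lower bound is Lemma A.3 with $\ell=T$ and $m=sT$. For the upper bound, write $\rho=\rho(s)$.

**Lemma A.4.** *A cycle of Algorithm 1 multiplies the expected value of $e$ by at most $32/\big((N+1)^2\min\{\rho,\rho^2\}\big)$.*

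*Proof.* Consider one outer iteration, starting from $(x,z)$. Put

$$y=(1-\tau)x+\tau x^*,\qquad\zeta_t=g_t-\nabla F(w_t),$$

$$D_t=F(x)-F(w_t)-\langle\nabla F(w_t),x-w_t\rangle\ge0,$$

$$R_t=\beta\|u_t-x^*\|^2+\alpha\|z-x^*\|^2-(\beta+\alpha)\|u_{t+1}-x^*\|^2.$$

The objective in step 3 is $\tau(\beta+\alpha)$-strongly convex. Comparing its values at $u_{t+1}$ and $x^*$ and multiplying by $\tau$, we obtain

$$\langle g_t,w_{t+1}-y\rangle+\tfrac\beta2\|w_{t+1}-w_t\|^2+\tfrac\alpha2\|w_{t+1}-w_0\|^2\le\tfrac{\tau^2}2R_t.$$

Smoothness and convexity of $F$ give

$$e(w_{t+1})\le(1-\tau)(e(x)-D_t)+\langle\nabla F(w_t),w_{t+1}-y\rangle+\tfrac K2\|w_{t+1}-w_t\|^2.$$

Combine the two inequalities. The term $\langle\zeta_t,w_t-y\rangle$ has mean zero, and Young's inequality applies to $\langle\zeta_t,w_{t+1}-w_t\rangle$. Thus

$$\mathbb E\,e(w_{t+1})\le(1-\tau)e(x)+\tfrac{\tau^2}2\mathbb ER_t+\mathbb E\Big[\frac{\|\zeta_t\|^2}{2(\beta-K)}-(1-\tau)D_t-\tfrac\alpha2\|w_{t+1}-w_0\|^2\Big].$$

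We claim that the last expectations have a nonpositive sum over $t$. In the general case, $\mathbb E\|\zeta_t\|^2\le K^2\mathbb E\|w_t-w_0\|^2$, which vanishes at $t=0$, and $K^2/(\beta-K)\le\alpha$. In the convex case, the standard inequality for smooth convex functions gives $\mathbb E\|\zeta_t\|^2\le2K\,\mathbb ED_t$, and $K/(\beta-K)=\theta\le1-\tau$. This proves the claim.

Averaging over $t$ and applying Jensen's inequality, the new pair $(x^+,z^+)$ satisfies

$$\mathbb E\big[e(x^+)+\tau^2\alpha\|z^+-x^*\|^2\big]\le(1-\tau)e(x)+\tau^2\alpha\|z-x^*\|^2.$$

The values $\tau_k=2/(k+k_0)$ satisfy $\tau_1=1-\theta\ge1/2$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$ for $k\ge2$. Divide by $\tau_k^2$, telescope, and use $\|x-x^*\|^2\le2e(x)/\mu$. The contraction factor of the cycle is at most

$$\frac4{(N+1)^2}\Big(4\theta+\frac{2\alpha}\mu\Big).$$

The expression in parentheses equals $4/\rho^2$ in the general case. In the convex case it is at most $2/\max\{1,\rho\}+6\max\{1,\rho\}/\rho^2$. Both are at most $8/\min\{\rho,\rho^2\}$. ∎

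If $\rho\ge64$, take $N=1$. Each iteration then contracts by $8/\rho\le\rho^{-1/2}$.

If $\rho<64$, take $N=\lceil10/\min\{1,\rho\}\rceil$. Each cycle contracts by at least a factor $\exp(-1)$. There are at least $T\min\{1,\rho\}/11-1$ complete cycles, and $\log(1+\rho)\le4.2\min\{1,\rho\}$.

In both cases $\mathbb E\,e(x)\le3(1+\rho)^{-T/48}e(0)$. Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 4.1

Since $1+2\rho\le(1+\rho)^2$, constant factors in $\rho$ only change the constants in the exponent.

For the lower bound, apply Lemma A.3 with $m=sT$ and $\ell=\min\{T,\lfloor\frac12\log d\rfloor\}$. The dimension condition holds, and $m/\ell\le4s_d$.

For the upper bound, if $T\le\log(8d)$, then $s_d\le4s$ and Theorem 3.1 applies. Otherwise, put $L=\log(8d)/m\le1$ and $\rho=\rho(1/L)$, and note that $1/L\ge s_d/4$. Let $A$ be the Hessian of $F$, and let $M$ be the mean of $m$ independently sampled Hessians.

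We use the matrix Bernstein inequality [21] in the following form. For independent centered symmetric matrices with $\|X_i\|\le R$ and $\|\mathbb EX_i^2\|\le v$, their mean has norm at most $\sqrt{2vL}+\frac23RL$ with probability at least $3/4$.

In the general case, this gives $\|M-A\|\le3K\sqrt L$. The matrix $P=M+3K\sqrt L\,I$ therefore satisfies $A\preceq P\preceq(1+6/\rho^2)A$.

In the convex case, fix $\sigma\ge0$ and center the matrices $(A+\sigma I)^{-1/2}A_i(A+\sigma I)^{-1/2}$. We may take $R=v=K/(\mu+\sigma)$. If $RL\le1$, the deviation is at most $3\sqrt{RL}$. For $\sigma=36KL$ we obtain

$$\tfrac12(A+\sigma I)\preceq M+\sigma I\preceq\tfrac32(A+\sigma I). \tag{9}$$

This conclusion also holds when $\mu=0$. If $\rho<6$, use $P=M+\sigma I$, which gives a preconditioned condition number at most $3(1+36/\rho^2)$. If $\rho\ge6$, use $\sigma=0$ and $P=M$, which gives at most $1+12/\rho$.

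In all cases the preconditioned condition number $\chi$ is at most $1+C/\min\{\rho,\rho^2\}$. Hence $T$ steps of preconditioned conjugate gradients give

$$\frac{e(x)}{e(0)}\le4\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{2T}\le4(1+\rho)^{-cT}.\qquad∎$$

### A.5 Proof of Theorem 4.2

Suppose that $T$ is smaller than the stated bound. Then $T\le\epsilon^{-1/4}$, and $\epsilon$ is small because $\kappa\ge C$.

**The instance.** Let $G_1,\dots,G_n$ be independent GOE matrices with off-diagonal variance $1/d$. Write $W=n^{-1/2}\sum_iG_i=Y+Z$, where $Y$ collects the terms $i\le m$. Let $v_0\sim N(0,I/2d)$ be independent of them. Put $E=2+8\sqrt n/\kappa\le5/2$ and

$$\phi_i(x)=\frac K{4\sqrt n}\Big(\tfrac12x^\top(EI-\sqrt n\,G_i)x-\langle v_0,x\rangle\Big).$$

A GOE matrix has norm greater than $2+t$ with probability at most $2e^{-dt^2/4}$ [22]. So with high probability, every $G_i$, $W$ and $\sqrt2Y$ has norm at most $2+d^{-1/4}$. Assumption 1 then holds.

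Define $g\in[1/2,1)$ by $g+1/g=E$, and put

$$B=(E-g/2)I-Y,\qquad\vartheta^2=\frac{g^2}{2-g^2}\ge g^4.$$

Since $E-g/2\ge3/2$, we have $B\succeq I/16$.

Below, $\approx$ denotes a difference of at most $\epsilon^{10}$. For $d\ge\epsilon^{-C}$, the norm bounds and all these approximations hold simultaneously with probability at least $0.9$.

The spectral distribution of a GOE matrix has Kolmogorov distance $O(d^{-1/2})$, in probability, from the semicircle law [23]. The Stieltjes transform of that law and its derivative give

$$\tfrac1d\operatorname{tr}(EI-W)^{-1}\approx g,\qquad\tfrac1d\operatorname{tr}B^{-1}\approx g,\qquad\tfrac1d\operatorname{tr}B^{-2}\approx2\vartheta^2.$$

**Conditioning on the queries.** We use Gaussian conditioning as in [19]. By Gram–Schmidt and one additional query, we may assume that the queries $q_1,\dots,q_{T+1}$ are orthonormal and that the output is $x=\sum_{j\ge1}a_jq_j$.

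The matrix $Z$ is independent of the samples. Given the history before query $j$, its compression to the complement of $q_1,\dots,q_{j-1}$ has its original law. Thus $\langle q_j,Zq_j\rangle\sim N(0,1/d)$. The component of $Zq_j$ orthogonal to $q_1,\dots,q_j$ is the projection of a vector $v_j\sim N(0,I/2d)$ that is independent of the past.

Put $h_j=B^{-1}v_j$ for $j\ge0$. Chebyshev's inequality and a union bound give

$$\langle v_0,(EI-W)^{-1}v_0\rangle\approx\tfrac g2,\qquad\langle v_i,h_j\rangle\approx\tfrac g2\delta_{ij},\qquad\langle h_i,h_j\rangle\approx\vartheta^2\delta_{ij}.$$

For $1\le i\le j$, they also give

$$\langle q_j,Zq_j\rangle\approx0,\qquad\langle q_i,v_j\rangle\approx0,\qquad\langle q_i,h_j\rangle\approx0.$$

**The recursion.** Suppose that the algorithm succeeds on this event. Then

$$x^\top(EI-W)x-2\langle v_0,x\rangle+\langle v_0,(EI-W)^{-1}v_0\rangle\le\epsilon. \tag{10}$$

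Since $EI-W\succeq(4/\kappa)I$, this forces $\|x\|\le\sqrt\kappa$. The approximation errors below therefore total less than $\epsilon$.

Put $a_0=1$ and $y=x-\sum_{j\ge0}a_jh_j$. Up to these errors, $x^\top Zx=2\sum_{j\ge1}a_j\langle v_j,x\rangle$. Hence the left side of (10) and the quantity $y^\top By$ both equal

$$x^\top Bx-2\sum_{j\ge0}a_j\langle v_j,x\rangle+\tfrac g2\sum_{j\ge0}a_j^2,$$

again up to these errors. It follows that $y^\top By\le2\epsilon$, and so $\|y\|\le6\sqrt\epsilon$.

Let $S_k=(\sum_{j\ge k}a_j^2)^{1/2}$. Take the inner product of the identity $\sum_ja_jh_j=x-y$ with $\sum_{j\ge k}a_jh_j$. The queries $q_1,\dots,q_k$ contribute only approximation errors. By the Cauchy–Schwarz inequality,

$$\vartheta S_k\le S_{k+1}+\|y\|+\epsilon,\qquad k=0,\dots,T+1.$$

Since $S_0\ge1$ and $S_{T+2}=0$, we obtain

$$\vartheta^{T+2}\le7(T+2)\sqrt\epsilon\le21\epsilon^{1/4}.$$

On the other hand, $1-g\le\sqrt{E-2}\le4(m/\kappa^2)^{1/4}$ and $\vartheta\ge g^2\ge e^{-4(1-g)}$. The assumed bound on $T$ gives $\vartheta^{T+2}\ge\epsilon^{1/8}/16$, which is a contradiction for small $\epsilon$.

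Thus, with probability at least $0.9$, the instance is admissible and the algorithm fails. ∎

### A.6 Proof of Theorem 5.1

**Part 1.** Put $h=\frac1{16}\min\{1,(\log d)/m\}$, so that $h\ge\epsilon_H$. We may take $T=\lfloor T_*/256\rfloor$. For large $d$ we have $2\le T+1\le d^{1/4}$.

Use Lemma A.2 with $\mu=\epsilon_H$ and $Q=T$. Move the nodes slightly, within their interval, to rational values. Then

$$\sum_k|L_k(0)|\le2e^{4T\sqrt{\epsilon_H/h}}\le2d^{1/16}. \tag{11}$$

Construct diagonal matrices $\Lambda_i$ as follows.

- Two coordinates are zero in every $\Lambda_i$.
- Each level $k$ has $N=\lfloor(d-2)/(T+1)\rfloor\ge d^{3/4}/2$ coordinates. Each of these equals $1$ on an independent uniform subset of $n\lambda_k$ indices $i$, and $0$ on the others.
- Any remaining coordinates equal $1$ in every $\Lambda_i$.

Here $n$ is large and every $n\lambda_k$ is an integer. Set $A_i=O\Lambda_iO^\top$ with $O$ Haar. The mean $A$ has a two-dimensional kernel, and its other eigenvalues are at least $\epsilon_H$.

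Let $H$ be the common kernel of $\Lambda_1,\dots,\Lambda_m$. Since $\lambda_k\le2h$, we have $(1-\lambda_k)^m\ge e^{-4mh}\ge d^{-1/4}$. As in (8), except with probability $16d^{-1/4}$, the space $H$ contains at least $\sqrt d/8$ coordinates of every level.

Apply Lemma A.1 on $H$ with $b=0$, conditioning as in Step 4 of Lemma A.3. There is an $\mathbb R^{T+1}$-valued polynomial $\mathbf p$ of degree at most $T$ with the following property. The component of $O^\top x$ in level $k$ of $H$ is $G_k\mathbf p(\lambda_k)$, and its component in the two kernel coordinates is $G_*\mathbf p(0)$. Here $G_k$ and $G_*$ are standard Gaussian matrices with $T+1$ columns.

A $D\times q$ Gaussian matrix has smallest singular value at least $\sqrt D-\sqrt q-t$, except with probability $e^{-t^2/2}$ [22]. So with probability tending to one, $\sigma_{\min}(G_k)^2\ge\sqrt d/32$ for every $k$. As $\|x\|=1$, this gives $\|\mathbf p(\lambda_k)\|^2\le32/\sqrt d$. Moreover, $\|G_*\|_F^2\le40(T+1)$ with probability at least $0.95$.

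Lagrange interpolation and (11) now give

$$\|G_*\mathbf p(0)\|^2\le40d^{1/4}\cdot4d^{1/8}\cdot32d^{-1/2}<\tfrac12$$

for large $d$. Hence $f(x)>\epsilon_H/2$. The kernel of $A$ contains a unit vector orthogonal to $x$. By (4), the curvature along that vector is $-2f(x)<-\epsilon_H$. The exceptional events have total probability below $1/10$ for large $d$.

**Part 2.** By (4), it suffices to find $x$ with $f(x)\le\epsilon_H/2$. From a random start, the Lanczos method finds the top Rayleigh quotient of a positive semidefinite matrix to relative accuracy $\eta$ with $O(\eta^{-1/2}\log d)$ products, with probability at least $3/4$ [24]. If $m\le\log d$, apply it to $I-A$.

Otherwise, put $\sigma=36\log(8d)/m$ and $P=M+\sigma I$, where $M$ is the sample mean. Inequality (9) holds with probability at least $3/4$.

If $\sigma\le\epsilon_H/2$, take a unit vector $x\in\ker M$. Such a vector exists because $\ker A\subset\ker M$. Then (9) gives $f(x)\le\sigma$, and no pass is used.

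If $\sigma>\epsilon_H/2$, put $\eta=\epsilon_H/(6\sigma)<1/3$. The matrix $\tilde A=P^{-1/2}AP^{-1/2}$ is singular and satisfies $0\preceq\tilde A\preceq2I$. Lanczos applied to $2I-\tilde A$ finds a unit vector $y$ with $y^\top\tilde Ay\le\eta$ in $O(T_*)$ passes. For $z=P^{-1/2}y$, inequality (9) gives

$$z^\top Az\le\eta\,z^\top Pz\le\tfrac{3\eta}2\big(z^\top Az+\sigma\|z\|^2\big).$$

Therefore $f(z/\|z\|)\le3\eta\sigma=\epsilon_H/2$. ∎
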